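# A CLASSIFICATION OF THE ALGEBRAIC STRUCTURES THAT ADMIT A DECOMPOSABLE NORM

Claude

*Autonomous unpublished manuscript*

General theories of high-dimensional estimation model a signal as a point in a union of subspaces, and recover it with a norm that is decomposable with respect to that union. Such theories are meant to reach beyond sparsity, block-sparsity and low rank. We ask which other structures they cover.

We answer this for every structure that is a real algebraic set, with decomposability in the sense of Chen and Sanghavi. The norm is arbitrary, and decomposability is assumed for one structure only. We prove that the space splits into orthogonal blocks, that the norm is a sum over the blocks, and that the structure is defined by bounds on their ranks. Each block either enters the structure only as a whole, or carries a multiple of a nuclear norm from an explicit list: the classical matrix spaces, three exceptional spaces, and the rank-two spaces given by isoparametric hypersurfaces. It follows that no norm is decomposable for simultaneously sparse and low-rank matrices (outside degenerate cases), or for $n\times n\times n$ tensors of multilinear rank at most $k\le n/2$. We also show that the classification fails for semialgebraic structures.

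*Keywords and phrases:* decomposable norm, union of subspaces, isoparametric submanifold

## 1. Introduction.

The $\ell_1$ norm, the group norms and the nuclear norm have a common property: the norm of a signal equals the norm of its best structured approximation plus the norm of the residual. Building on Negahban *et al.* [2], Chen and Sanghavi [1] made this property the central hypothesis of a recovery theory for general unions of subspaces. They proposed that theory as a guide to algorithms for new structures.

Their examples are sparse, block-sparse and low-rank matrices, and direct sums of these. For any other structure, the first question is whether a decomposable norm exists. The failure of a natural candidate does not settle this, because the framework allows every norm.

In this paper we settle the question for structures defined by polynomial equations. These include all finite unions of subspaces and all sets defined by bounds on matrix ranks. Our results are as follows.

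- *Classification:* Theorem 1 determines every pair consisting of a real algebraic structure and a norm decomposable with respect to it. Table 1 lists the building blocks.
- *Uniqueness and non-existence:* Decomposability at one nontrivial matrix rank forces the nuclear norm (Corollary 1). Several common models admit no decomposable norm (Corollary 2).
- *Recovery:* For every pair in Theorem 1, exact recovery reduces to weighted $\ell_1$ recovery of vectors (Corollary 3).
- *Limits:* Proposition 1 gives decomposable pairs, some of them semialgebraic, that lie outside the classification.

The closest earlier work is that of Eghbali and Fazel [4]. They obtain an orthogonal expansion for norms that are decomposable at every point in the sense of Candès and Recht [3]; Derksen [5] studies related expansions. Our work differs in three ways: *(a)* we assume decomposability for a single structure; *(b)* we do not assume that the extreme points of the unit ball have equal length; *(c)* we identify the possible structures and norms. The classifications of Friedman and Russo [6] and of Barnum and Hilgert [7] lead to related lists, but assume many symmetries, whereas we assume none. Convex analysis on the homogeneous spaces in our list was developed by Lewis [8]. The negative results in [9, 10] concern particular norms or combinations of norms.

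We use Terng's theory of isoparametric submanifolds and their published classification. The use of parallel transport to construct such submanifolds is modelled on [20]. Our contribution is to extract one from the additivity of an unknown, nonsmooth norm.

## 2. Problem Setup and Key Definitions.

Signals lie in a finite-dimensional Euclidean space $E$ with norm $|\cdot|$. The regularizer is another norm $f$, with dual unit ball $B^\circ$. Thus $\partial f(X)=\{z\in B^\circ:\langle z,X\rangle=f(X)\}$. We write $\mathcal P_U$ for the orthogonal projector onto a subspace $U$.

### 2.1. *Structures and Decomposability.*

A *structure* is a nonempty closed union of subspaces $\mathcal V\subseteq E$. It is *algebraic* if it is the zero set of a family of real polynomials.

**Definition 1 (Decomposability [1, Definition 2]).** The norm $f$ is *decomposable with respect to* $\mathcal V$ if every $X\in E$ has a nearest point $P$ in $\mathcal V$ with the following property. There are mutually orthogonal subspaces $V_A\subseteq\mathcal V$ and $V_B$ such that $P\in V_A$, $X-P\in V_B$, and
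$$f(Y+Z)=f(Y)+f(Z)\qquad(Y\in V_A,\ Z\in V_B).$$

### 2.2. *Isoparametric Submanifolds.*

A connected submanifold $\mathcal M$ of a Euclidean space is *isoparametric* if its normal bundle is flat and the shape operator of every local parallel normal field has constant eigenvalues. We only consider those contained in a sphere about the origin. The normal space $\mathfrak a(x)$ then contains $x$. We use the following results of Terng [11–13]; see also [14, Chapter 6].

**(I1)** $\mathcal M$ is an open subset of a compact isoparametric submanifold. A compact one is real analytic, and its parallel normal fields are globally defined. In (I2)–(I4), $\mathcal M$ is compact.

**(I2)** The focal points in $\mathfrak a(x)$ form finitely many hyperplanes, whose reflections generate a finite group $W$. For $w\in W$ and a parallel normal field $\xi$, we have $wx\in\mathcal M$ and $\xi(wx)=w\xi(x)$. The sets $\xi(\mathcal M)$ partition the ambient space. Each meets $\mathfrak a(x)$ in one $W$-orbit, and projects orthogonally into the convex hull of that orbit.

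**(I3)** Every $W$-invariant polynomial on $\mathfrak a(x)$ extends to a polynomial that is constant on each $\xi(\mathcal M)$.

**(I4)** If $W=W_1\times W_2$ acts factorwise on an orthogonal splitting of $\mathfrak a(x)$, then $\mathcal M$ splits correspondingly as a product of isoparametric submanifolds of orthogonal subspaces.

### 2.3. *Spectral Spaces.*

**Definition 2 (Spectral Space).** A *spectral space* of rank $\rho\ge2$ is a Euclidean space with a compact isoparametric submanifold and a parallel orthonormal normal frame $a_1,\dots,a_\rho$, such that $W$ consists of signed permutations of the frame and contains all unsigned permutations.

By (I2), every $X$ can be written as $\sum_it_ia_i(x)$, and the decreasing rearrangement $\sigma(X)$ of $(|t_i|)$ depends only on $X$. Put
$$\operatorname{rank}X=\#\{i:\sigma_i(X)>0\},\qquad \|X\|_*=\sum_i\sigma_i(X).$$
The last assertion of (I2) gives
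$$\langle X,Y\rangle\le\langle\sigma(X),\sigma(Y)\rangle,\qquad\text{hence}\qquad|\sigma(X)-\sigma(Y)|\le|X-Y|.\tag{2.1}$$
It follows that $\|\cdot\|_*$ is a norm with dual $\sigma_1$. It also follows that keeping the $k$ largest terms of $X$ gives a nearest point of rank at most $k$. Moreover, $\sigma_1(X)+\dots+\sigma_k(X)$ is the maximum of $\langle X,Z\rangle$ over $\|Z\|_*\le k$, $\sigma_1(Z)\le1$, so the norm determines the rank. By (I3), each set $\{\operatorname{rank}\le k\}$ is algebraic.

The reflection groups allowed by Definition 2 have type $A_{\rho-1}$, $D_\rho$ or $B_\rho$, and the corresponding submanifolds are known. Full irreducible ones of codimension at least three are isotropy orbits of symmetric spaces [15]. The remaining cases are spheres, products of two spheres, and isoparametric hypersurfaces with three [16] or four [17–19] principal curvatures. Table 1 records the result.

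TABLE 1. *The spectral spaces (the rows overlap)*

| Rank | Space | Norm, up to scale |
|---|---|---|
| $\ge2$ | Rectangular or Hermitian matrices over $\mathbb R,\mathbb C,\mathbb H$; skew-symmetric over $\mathbb R,\mathbb C$; symmetric over $\mathbb C$; skew-Hermitian over $\mathbb H$ | Matrix nuclear norm |
| 3 | Hermitian $3\times3$ octonion matrices; their complexification; traceless Hermitian $4\times4$ quaternion matrices | $\sigma_1+\sigma_2+\sigma_3$ |
| 2 | $\mathbb R^p\oplus\mathbb R^q$, $p\ge1$, $q\ge2$ | The larger of the two Euclidean norms |
| 2 | Skew-symmetric $5\times5$ matrices over $\mathbb R,\mathbb C$ | Operator norm |
| 2 | Clifford spaces | (2.2) |

A Clifford space [17] is $\mathbb R^{2l}$ with symmetric matrices $C_0,\dots,C_d$, $1\le d\le l-2$, such that $C_iC_j+C_jC_i=2\delta_{ij}I$. Put $q(x)=(\sum_i\langle C_ix,x\rangle^2)^{1/2}$. There are two frames, $45^\circ$ apart, and they give the norms
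$$\big(|x|^2+q(x)\big)^{1/2}\qquad\text{and}\qquad\Big(|x|^2+\sqrt{|x|^4-q(x)^2}\Big)^{1/2}.\tag{2.2}$$

## 3. Classification of Decomposable Pairs.

### 3.1. *Standard Pairs.*

**Definition 3 (Standard Pair).** The pair $(\mathcal V,f)$ is *standard* if there is an orthogonal decomposition $E=E_1\oplus\dots\oplus E_l$ such that:

1. $f(X)=\sum_jf(X_j)$, where $X_j=\mathcal P_{E_j}X$.
2. Each block is *spectral* or *free*. A spectral block is a spectral space on which $f$ is a positive multiple of $\|\cdot\|_*$. On a free block $f$ is any norm, and every nonzero vector is assigned rank one.
3. $\mathcal V=\{X:(\operatorname{rank}X_1,\dots,\operatorname{rank}X_l)\in\mathcal D\}$, where $\mathcal D\subseteq\mathbb Z_{\ge0}^l$ is nonempty and closed under decreasing coordinates.

**Examples.** Structured sparsity has one-dimensional free blocks. Block-sparsity has larger free blocks. Low-rank matrices have one spectral block. The multi-source models of [1] are direct sums of these.

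### 3.2. *Main Results.*

**Theorem 1.** *Let $\mathcal V$ be an algebraic structure and let $f$ be any norm. The following are equivalent.*

*(a) $f$ is decomposable with respect to $\mathcal V$.*

*(b) Each irreducible component $\Sigma$ of $\mathcal V$ has a nonempty Zariski-open set of nonsingular points $p$ at which $f(p+r)=f(p)+f(r)$ for every normal vector $r$ of $\Sigma$.*

*(c) The pair $(\mathcal V,f)$ is standard.*

*Sketch of Proof of Theorem 1.* The main step is (b)$\Rightarrow$(c).

1) A component $\Sigma$ is ruled by subspaces $F$ along which its normal space $N$ is constant. We show that parallel transport in the family $F\oplus N$ preserves $f$.

2) The curvature of this family, together with convexity, forces the subgradients of $f$ to act as polar factors of certain matrices. This produces singular values on $F$ and on $N$.

3) The level sets of these singular values are locally isoparametric. Analytic continuation carries the resulting formula for $f$ to all of $E$.

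See Appendix A.1–A.5 for the full proof. □

**Corollary 1.** *Let $1\le k<\min(n_1,n_2)$. The only norms on $\mathbb R^{n_1\times n_2}$ decomposable with respect to $\{\operatorname{rank}\le k\}$ are the positive multiples of the nuclear norm.*

**Corollary 2.** *No norm is decomposable with respect to any of the following.*

*(a) A finite union of subspaces, two of whose maximal members have non-commuting projectors.*

*(b) The $n\times n$ matrices of rank at most $k$ with at most $s$ nonzero rows and $s$ nonzero columns, where $1\le k<s<n$.*

*(c) The real $n\times n\times n$ tensors of multilinear rank at most $(k,k,k)$, where $1\le k\le n/2$.*

For a standard pair, a *frame of $E$* consists of one frame $(a_i(x))_i$ in each spectral block and one unit vector in each free block. On its span, $f$ is a weighted $\ell_1$ norm and $\mathcal V$ is a union of coordinate subspaces. A linear map $\mathcal A$ *recovers* $X$ if $X$ is the unique minimizer of $f(Y)$ subject to $\mathcal AY=\mathcal AX$.

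**Corollary 3.** *Let $f$ be decomposable with respect to an algebraic structure $\mathcal V$. Then $\mathcal A$ recovers every point of $\mathcal V$ if and only if, for the span $L$ of every frame of $E$, the restriction $\mathcal A|_L$ recovers every point of $\mathcal V\cap L$.*

**Remark 1.** Corollary 3 extends the reduction from matrices to vectors in [23]. Suppose, for example, that on a spectral space $(1-\delta)|X|^2\le|\mathcal AX|^2\le(1+\delta)|X|^2$ whenever $\operatorname{rank}X\le2k$, with $\delta<1/\sqrt2$. This condition guarantees $\ell_1$ recovery of $k$-sparse vectors [24], so $\mathcal A$ recovers every element of rank at most $k$.

## 4. Non-Algebraic Structures.

The algebraic hypothesis cannot be dropped.

**Proposition 1.** *Let $S$ be a closed symmetric set of unit vectors spanning $\mathbb R^p$, and put $h(u)=\max_{x\in S}\langle x,u\rangle$. On $\mathbb R^p\oplus\mathbb R^q$, the norm $f(u,v)=\max\{h(u),|v|\}$ is decomposable with respect to $\mathcal V=\{(u,v):|v|\le h(u)\}$.*

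For instance, the $\ell_\infty$ norm on $\mathbb R^3$ is decomposable with respect to the semialgebraic set $\{|x_3|\le\max(|x_1|,|x_2|)\}$. This norm is neither spectral nor a sum over two or more blocks. By Theorem 1, the only algebraic structures for which it is decomposable are $\{0\}$ and $\mathbb R^3$.

## 5. Conclusion.

Among algebraic structures, decomposability allows only rank constraints on orthogonal blocks, and the blocks of rank at least two are those of Table 1. Other algebraic models require a weaker hypothesis. Our theorem concerns exact decomposability, and does not exclude convex recovery under weaker conditions. We have not classified the semialgebraic pairs.

## APPENDIX A: PROOF OF THEOREMS

A linear projection $Q$ is an *L-projection* if $f(X)=f(QX)+f(X-QX)$ for all $X$. Its range is an *L-summand*. Any two L-projections commute [21, Theorem I.1.10]. Hence a finite-dimensional space has only finitely many.

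Given a smooth curve of subspaces $U(s)$, a section $u(s)\in U(s)$ is *parallel* if $\dot u(s)\perp U(s)$. Parallel transport preserves inner products.

**Lemma 1.** *If each $\mathcal P_{U(s)}$ is a contraction for $f$, then parallel transport preserves $f$.*

*Proof.* A parallel section satisfies $u(s+h)=\mathcal P_{U(s+h)}u(s)+O(h^2)$. Thus $f(u(s+h))\le f(u(s))+O(h^2)$ for both signs of $h$. The locally Lipschitz function $f\circ u$ therefore has derivative zero almost everywhere. □

In A.1–A.4 we assume (b) and fix a component $\Sigma$, which is a cone. Let $\Sigma^\circ$ be the Zariski-open set in (b), shrunk so that the Gauss map $p\mapsto T_p\Sigma$ has constant rank $m$.

### A.1. The Ruling of a Component.

For $p\in\Sigma^\circ$, let $N_p$ be the normal space and let $F_p\subseteq T_p\Sigma$ be the common kernel of the shape operators. Put $U_p=F_p\oplus N_p$. Since $\Sigma$ is a cone, $p\in F_p$.

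Near $p$, the fibre of the Gauss map is an open subset of $F_p$ [22]. Since $\Sigma$ is algebraic, $F_p\subseteq\Sigma$. Since the Gauss map is rational, $N_q=N_p$ and $F_q=F_p$ for all $q$ in the dense subset $F_p\cap\Sigma^\circ$ of $F_p$. Consequently
$$f(q+r)=f(q)+f(r)\qquad(q\in F_p,\ r\in N_p).\tag{A.1}$$
If $m=0$, then $\Sigma=F_p$ and $\mathcal P_\Sigma$ is an L-projection. Until A.5 we assume $m>0$.

**Lemma 2.** *For every $p\in\Sigma^\circ$, the projector $\mathcal P_{U_p}$ is a contraction for $f$.*

*Proof.* At almost every $q\in\Sigma^\circ$, the restriction $f|_\Sigma$ has a gradient $e\in T_q\Sigma$. Every subgradient of $f$ at $q$ has tangential part $e$. By (A.1), the support function of $\partial f(q)$ equals $f$ on $N_q$. Hence
$$\partial f(q)=e+\mathcal P_{N_q}B^\circ.$$
Taking half-differences gives $\mathcal P_{N_q}B^\circ\subseteq B^\circ$. So the self-adjoint map $\mathcal P_{N_q}$ is a contraction for $f$. By continuity this holds for all $q\in\Sigma^\circ$.

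Return to a point of differentiability $q$, and let $r\in N_q$. Choose $\nu\in\mathcal P_{N_q}B^\circ$ with $\langle\nu,r\rangle=f(r)$. Then $e+\nu$ is a subgradient at both $r$ and $q+r$.

Extend $r$ to a parallel normal field along a curve through $q$. By Lemma 1, $f(r(s))$ is constant, so $\langle e+\nu,r(s)\rangle$ is maximal at $s=0$. Since $\dot r(0)$ is tangent, $\langle e,\dot r(0)\rangle=0$. Thus $e$ is orthogonal to the range of every shape operator, which means $e\in F_q$.

So $q+r$ has a subgradient in $U_q$. Taking limits, this holds for all $q\in\Sigma^\circ$. By density of $F_p\cap\Sigma^\circ$, every $u\in U_p$ has a subgradient $z\in U_p$. With $u=\mathcal P_{U_p}X$ we get $f(u)=\langle z,X\rangle\le f(X)$. □

In particular, subgradients of $f|_{U_p}$ are subgradients of $f$.

Take a small analytic $m$-dimensional submanifold $\mathcal T\subseteq\Sigma^\circ$ transverse to the fibres, and consider the bundle $(U_t)_{t\in\mathcal T}$. Its parallel transport preserves $f$. Because L-summands are finite in number, it also preserves every continuous family of L-summands, including $F_t$ and $N_t$.

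Put $M_t=U_t^\perp$, which has dimension $m$. For $u\in U_t$ define
$$A_u:T_t\mathcal T\to M_t,\qquad A_u\xi=\mathcal P_{M_t}D_\xi\tilde u,$$
where $\tilde u$ is any section through $u$. The map $u\mapsto A_u$ is linear. By transversality $A_t$ is invertible, so $A_p$ is invertible for generic $p\in F_t$. By transversality and the definition of $F_t$,
$$\bigcap_{r\in N_t}\ker A_r=\{0\}.\tag{A.2}$$

**Lemma 3.** *If $u,z\in U_t$ and $z\in\partial f(u)$, then $A_u^TA_z$ is symmetric and positive semidefinite.*

*Proof.* Transport $u$ and $z$ along a curve with velocity $\xi$. The relation $z(s)\in\partial f(u(s))$ persists. Monotonicity of $\partial f$ then gives $\langle A_u\xi,A_z\xi\rangle\ge0$.

The holonomy group consists of isometries of $f|_{U_t}$, and each curvature operator $R(\xi,\eta)$ lies in its Lie algebra. So $f(e^{sR(\xi,\eta)}u)$ is constant in $s$. By the Gauss equation,
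$$0=\langle R(\xi,\eta)u,z\rangle=\langle A_u\eta,A_z\xi\rangle-\langle A_u\xi,A_z\eta\rangle.\qquad\square$$

### A.2. Singular Values on a Fibre.

Fix $t$ and omit it from the notation. Let $\operatorname{pol}Y$ be the matrix obtained from $Y$ by replacing every nonzero singular value by one.

**Lemma 4.** *For each of $Z=F$ and $Z=N$, there is a linear map $\Theta$ from $Z$ to real matrices, with kernel $\{u\in Z:A_u=0\}$, such that*
$$\Theta z=\operatorname{pol}(\Theta u)\tag{A.3}$$
*whenever $\Theta u$ has the largest rank attained on $Z$ and $z\in\partial(f|_Z)(u)$.*

*Proof.* Take $p\in F$ with $A_p$ invertible, and $e\in\partial(f|_F)(p)$. Set $H=A_eA_p^{-1}$ and $S_r=A_rA_p^{-1}$. For $r\in N$ and $\nu\in\partial(f|_N)(r)$, apply Lemma 3 to $u=p\pm\tau r$ and $z=e\pm\nu$. It shows that
$$(I\pm\tau S_r)^T(H\pm S_\nu)\ \text{ is symmetric and positive semidefinite for all }\tau\ge0.\tag{A.4}$$

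First take $r=0$, so that $\nu$ ranges over a neighbourhood of $0$ in $N$. Then $H$ and all $S_\nu$ are symmetric, and $H\succeq\pm S_\nu$. Any vector in $\ker H$ is therefore killed by every $S_\nu$. By (A.2), $H\succ0$.

For general $r$, (A.4) says that $S_r$ commutes with $H$ and $S_\nu$. Letting $\tau\to\infty$ gives $\pm S_r(H\pm S_\nu)\succeq0$. Hence $S_\nu=H$ on the positive eigenspaces of $S_r$, and $S_\nu=-H$ on the negative ones.

If $S_r$ has maximal rank, the compression of $S_\nu$ to $\ker S_r$ vanishes, since otherwise $S_{r+\epsilon\nu}$ would have larger rank. As $S_\nu$ preserves that kernel,
$$S_\nu=\operatorname{pol}(S_r)H,\qquad\text{equivalently}\qquad A_\nu=\operatorname{pol}(S_r)A_e.\tag{A.5}$$
For $Z=N$ we may therefore take $\Theta r=S_rH^{-1}$, with any fixed $(p,e)$.

For $Z=F$, use (A.2) to choose finitely many $r_i$ of maximal rank such that the ranges of the $A_{r_i}$ span $M$. Fix $\nu_i\in\partial(f|_N)(r_i)$. Let $\Pi\succ0$ be the sum of the projectors onto these ranges, and put $g=\sum_iA_{\nu_i}^TA_{\nu_i}$. Neither depends on $(p,e)$.

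For every $(p,e)$, the matrix $\Pi$ commutes with $H$, and (A.5) gives $g=A_e^T\Pi A_e\succ0$. Define $\Theta u=\Pi^{1/2}A_ug^{-1/2}$. Then $\Theta e$ is orthogonal and $\Theta p=H^{-1}\Theta e$. This is (A.3). □

Let $Z_\lambda$ be the eigenspaces of $\Theta^*\Theta$, so that $Z_0=\ker\Theta$. Call two matrices *disjoint* if their row spaces are orthogonal and their column spaces are orthogonal. A *$\Theta$-frame* is a list of nonzero vectors $e_i$, each in some $Z_\lambda$ with $\lambda>0$, whose images under $\Theta$ are disjoint partial isometries.

**Lemma 5.** *(i) $Z_0$ is an L-summand of $Z$. Every $\Theta$-frame is orthogonal and satisfies*
$$f\Big(y+\sum_it_ie_i\Big)=f(y)+\sum_i|t_i|\,|e_i|^2\qquad(y\in Z_0).\tag{A.6}$$

*(ii) On a dense open subset of $Z$, whose points we call regular, we have $u=\mathcal P_{Z_0}u+\sum_is_i(u)e_i(u)$ with $s_1>s_2>\dots>0$ and $(e_i)$ a $\Theta$-frame. The $s_i$ and $e_i$ are analytic, $|e_i|$ is locally constant, and $\nabla s_i=e_i/|e_i|^2$. The frame is locally constant along $Z_0+\operatorname{span}(e_i)$.*

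*(iii) Let $h$ be orthogonal and preserve $f$ and $Z_0$. If $u$ and $hu$ are regular, then $s_i(hu)=s_i(u)$ and $e_i(hu)=he_i(u)$.*

*Proof.* Let $\psi(u)$ be the matrix nuclear norm of $\Theta u$. By (A.3), $\nabla\psi=\Theta^*\Theta\nabla f$ almost everywhere on $Z$. In an orthonormal eigenbasis this gives $(\lambda_a-\lambda_b)\partial_a\partial_bf=0$ as distributions. Together with Euler's identity, it follows that
$$f(u)=\sum_\lambda f(u_\lambda),\qquad\psi(u)=\sum_\lambda\lambda f(u_\lambda).\tag{A.7}$$

So for $Y\in\Theta Z_\lambda$ and $Y'\in\Theta Z_\mu$ with $\lambda\ne\mu$, we have $\|Y\pm Y'\|_*=\|Y\|_*+\|Y'\|_*$. Such matrices are disjoint. Indeed, take nuclear norm subgradients $Q_\pm$ at $Y\pm Y'$. Both are subgradients at $Y$, so $(Q_+-Q_-)/2$ is disjoint from $Y$. This half-difference is also a subgradient at $Y'$, so its row and column spaces contain those of $Y'$.

On $Z_\lambda$, the map $\Theta$ multiplies inner products by $\lambda$. With (A.7), this proves (i).

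Call $u$ regular if $\Theta u$ has maximal rank and the maximal number of distinct positive singular values. Write $\Theta u=\sum_is_iY_i$ with disjoint partial isometries $Y_i$. The $s_i$ and $Y_i$ are analytic on the regular set.

By (A.3), $\sum_iY_i=\Theta z$ for some $z\in Z_0^\perp$. For $\tau\notin\{s_i\}$, applying (A.3) to $u-\tau z$ shows that $\sum_i\operatorname{sgn}(s_i-\tau)Y_i\in\Theta Z$. Taking differences, $Y_i=\Theta e_i$ for a unique $e_i\in Z_0^\perp$.

Two of the disjoint matrices $\Theta u_\lambda$ cannot share a positive singular value, since rescaling one would increase the number of distinct values. So each $e_i$ lies in a single $Z_\lambda$. First-order perturbation of singular values gives
$$\nabla s_i=\frac{\Theta^*Y_i}{\langle Y_i,Y_i\rangle}=\frac{e_i}{|e_i|^2},\qquad|e_i|^2=\frac{\operatorname{rank}Y_i}{\lambda}.$$
This proves (ii).

For (iii) we may assume $u\in Z_0^\perp$. By (A.3), $z$ is the gradient of $f|_{Z_0^\perp}$ at $u$. Along the line $u-\tau z$, that gradient is piecewise constant and jumps by $-2e_i$ at $\tau=s_i$. This description is preserved by $h$. □

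### A.3. A Local Isoparametric Submanifold.

Let $K_F(t)$ and $K_N(t)$ be the kernels of $u\mapsto A_u$ on $F_t$ and $N_t$. Shrink $\mathcal T$ to a coordinate ball, centred at $t_0$, on which their dimensions are constant. They are then continuous families of L-summands, hence parallel. A parallel section $y$ of either has derivative $A_y\xi=0$. So $K_F$ and $K_N$ are fixed subspaces of $E$. Put $K=K_F\oplus K_N$.

Choose regular points $p_0\in F_{t_0}\cap\Sigma^\circ$ and $r_0\in N_{t_0}$ such that $A_{u_0}$ is invertible, where $u_0=p_0+r_0$. This is possible with $r_0$ small. Index the frame of $p_0$ by $I$ and that of $r_0$ by a disjoint set $J$.

Let $\tau_t:U_{t_0}\to U_t$ be radial parallel transport. The map $(t,u)\mapsto\tau_tu$ has derivative $(\xi,v)\mapsto A_{u_0}\xi+v$ at $(t_0,u_0)$. It is therefore an analytic diffeomorphism onto a neighbourhood $\Omega$ of $u_0$ in $E$. On $\Omega$ define
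$$s_i(\tau_tu)=s_i(u),\qquad e_i(\tau_tu)=\tau_te_i(u)\qquad(i\in I\cup J).$$

Lemma 5(iii), applied to holonomy, shows that $s_i$ is constant along short parallel sections. Their velocities fill $M_t$, so the gradient of $s_i$ in $E$ lies in $U_t$. Thus on $\Omega$,
$$X=\mathcal P_KX+\sum_is_i(X)e_i(X),\qquad\nabla s_i=e_i/|e_i|^2.$$
The lengths $|e_i|$ are constant. By (A.1) and (A.6),
$$f\Big(y+y'+\sum_it_ie_i(X)\Big)=f(y)+f(y')+\sum_i|t_i|\,|e_i|^2\qquad(y\in K_F,\ y'\in K_N).\tag{A.8}$$

The $s_i$ and $e_i$ do not depend on the $K$-component, so we regard them as functions near $x_0=\mathcal P_{K^\perp}u_0$ in $K^\perp$. Let $\mathcal M_0$ be a small connected piece of their common level set $\{s_i=s_i(x_0)\text{ for all }i\}$ through $x_0$. It lies in a sphere about the origin.

**Lemma 6.** *$\mathcal M_0$ is isoparametric in $K^\perp$, with parallel normal frame $(e_i)$.*

*Proof.* The derivative $De_i$ is a multiple of the Hessian of $s_i$, so it is symmetric. It kills every $e_j$, so it preserves the tangent space. Hence the $e_i$ are parallel normal fields and the normal bundle is flat. By the Ricci equation, the $De_i$ commute.

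Let $v$ be a common tangent eigenvector, with $De_i\,v=\beta_iv$, and put $\beta(t)=\sum_i\beta_it_i$. Differentiating $x=\sum_is_ie_i(x)$ gives $\beta(s)=1$.

Let $t$ lie in the open orthant with sign vector $\epsilon$. Then $\sum_i\epsilon_ie_i(x)$ is a subgradient at $\sum_it_ie_i(x)$, by (A.1), (A.3), (A.7) and Lemma 2. Moving $x$ in the direction $v$ and using monotonicity gives
$$\beta(t)\beta(\epsilon)\ge0.$$
If the numbers $\epsilon_i\beta_i$ take both signs, then $\beta$ changes sign on this orthant, so $\beta(\epsilon)=0$. This is impossible for all such $\epsilon$ if three of the $\beta_i$ are nonzero. If exactly two are nonzero, it forces them to have equal absolute value.

Therefore $\beta=\alpha/\alpha(s)$, where $\alpha$ is one of the forms $t_i$ or $t_i\pm t_j$. For each parallel normal field, the eigenvalues of the shape operator are thus continuous with values in a finite set. They are constant. □

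### A.4. Continuation to the Whole Space.

By (I1), $\mathcal M_0$ extends to a compact isoparametric submanifold $\mathcal M\subseteq K^\perp$, and the $e_i$ extend analytically. The norm need not be analytic, so the next statement requires proof.

**Lemma 7.** *Formula (A.8) holds with $X$ replaced by any $x\in\mathcal M$.*

*Proof.* By analytic continuation from $\mathcal M_0$, the set
$$\Sigma'=\Big\{y+\sum_{i\in I}t_ie_i(x):y\in K_F,\ t_i\in\mathbb R,\ x\in\mathcal M\Big\}$$
is contained in $\Sigma$.

Join $x_0$ to $x$ by a geodesic $x(\theta)$ of $\mathcal M$, which is an analytic curve. Put
$$p(\theta)=\mathcal P_{K_F}p_0+\sum_{i\in I}s_i(x_0)e_i(x(\theta)).$$
This analytic curve in $\Sigma$ starts at $p_0$, so it lies in $\Sigma^\circ$ except at isolated values of $\theta$. The subspace $U_p$ is a rational function of $p$. Cancelling common zeros of its Plücker coordinates extends $U_{p(\theta)}$ analytically across the exceptional values. By Lemma 2 and continuity, all its projectors are contractions for $f$. Its parallel transport $\tau(\theta)$ is therefore analytic and preserves $f$.

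For small $\theta$, the map $\tau(\theta)$ fixes $K$, and $e_i(x(\theta))\in U_{p(\theta)}$. By Lemma 5(iii), the vectors $\tau(\theta)^{-1}e_i(x(\theta))$ form $\Theta$-frames of $F_{t_0}$ and $N_{t_0}$, for $i\in I$ and $i\in J$ respectively. Membership in a fixed $Z_\lambda$, being a partial isometry, and disjointness are polynomial conditions. All these statements therefore persist for every $\theta$. Now apply (A.1) and (A.6) at $t_0$ and transport to $x$. □

The normal spaces of $\mathcal M$ cover $K^\perp$. So $f$ is additive over $K_F\oplus K_N\oplus K^\perp$.

By Lemma 7 and (I2), the group $W$ preserves $f$ on $\mathfrak a(x_0)$. It therefore permutes the vertices $\pm e_i/|e_i|^2$ of the unit ball there. So $W$ acts by signed permutations of $a_i=e_i/|e_i|$, and $|e_i|$ is constant on each orbit of indices.

Let $I_1,I_2,\dots$ be these orbits. Each reflection in $W$ acts within one orbit, so (I4) splits $K^\perp$ into corresponding orthogonal blocks $E_j$. By Lemma 7, $f$ is additive over them.

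If $|I_j|=1$, regard $E_j$ as free. If $|I_j|\ge2$, the signed transpositions in $W$ connect $I_j$. After changing signs of the $a_i$ along a spanning tree, they generate all permutations of $I_j$. Then $E_j$ is a spectral space, and $f$ is a multiple of its nuclear norm. In either case, $W$-invariance gives
$$\Sigma'=K_F\oplus\bigoplus_j\{X\in E_j:\operatorname{rank}X\le|I\cap I_j|\}.\tag{A.9}$$
This set is algebraic, lies in $\Sigma$, and contains a neighbourhood of $p_0$ in $\Sigma$. Irreducibility gives $\Sigma=\Sigma'$.

### A.5. Proof of Theorem 1.

(a)$\Rightarrow$(b). Let $p$ be a nonsingular point of one component that lies on no other, and let $r$ be normal at $p$. For small $\epsilon$, the unique nearest point to $p+\epsilon r$ is $p$. Definition 1 gives (b).

(b)$\Rightarrow$(c). Each component either is a subspace whose orthogonal projector is an L-projection, or has the form (A.9). All block projectors obtained from all components are orthogonal L-projections, so they commute. Take their joint eigenspaces as the blocks of $E$. The norm is additive over these.

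This refinement does not subdivide a spectral block. Indeed, the extreme points of its nuclear norm ball form the set $\pm a_1(\mathcal M)$, and $a_1(\mathcal M)$ is connected. Each extreme point lies in the range or the kernel of any L-projection. So every L-projection of the block is $0$ or the identity.

Each component is now given by one rank bound per block. Their union has the form in Definition 3.

(c)$\Rightarrow$(a). Expand $X$ in a frame of $E$. For each vector of rank bounds in $\mathcal D$, (2.1) shows that a nearest point is obtained by deleting terms of this expansion. Choose the best of these finitely many points $P$. Since $f$ is a weighted $\ell_1$ norm on the frame, Definition 1 holds with $V_A=\mathbb RP$ and $V_B=\mathbb R(X-P)$. □

### A.6. Proof of Corollary 1.

Let $f$ be decomposable. The variety $\{\operatorname{rank}\le k\}$ is irreducible, so it is a single product over the blocks of Theorem 1. The block projectors then commute with the projectors onto its normal spaces. These are the maps $X\mapsto Q_1XQ_2$, where $Q_1,Q_2$ are projectors of corank $k$, and they generate all linear maps of $\mathbb R^{n_1\times n_2}$. So there is one block, and it is spectral. In particular, all extreme points of the unit ball have equal Euclidean length.

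Apply this to $f+\|\cdot\|_*$, which also satisfies (b). Every rank-one matrix is a multiple of an extreme point of its ball, because this holds for $\|\cdot\|_*$. Hence $f=c|\cdot|$ on rank-one matrices.

Any matrix of rank at least two is a sum of two nonzero disjoint matrices, of ranks at most $k$ and $\min(n_1,n_2)-k$. By (b) and continuity, $f$ is additive on such a pair. Induction on the rank gives $f=c\|\cdot\|_*$. □

### A.7. Proof of Corollary 2.

Suppose that a decomposable norm exists.

(a) By Theorem 1(b), the projectors onto the maximal subspaces are L-projections. They must commute.

(b) The components are the sets of matrices of rank at most $k$ supported on an $s\times s$ rectangle. By Theorem 1, the span of each is an L-summand, on which $f$ is decomposable with respect to that component. By Corollary 1, $f$ is a multiple of the nuclear norm there, so the span has no proper nonzero L-summand. But its intersection with the span of a different, overlapping rectangle is one.

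(c) By the proof of (c)$\Rightarrow$(a), if $P$ is the unique nearest point to $X$, then $X-P$ has a nearest point orthogonal to $P$. We contradict this.

Let $b_1,\dots,b_n$ be the standard basis, write $b'=b_{k+1}$, and put
$$P=\sum_{i\le k}b_i^{\otimes3},\qquad D=\sum_{j=k+2}^{2k}b_j^{\otimes3},$$
$$G=b_1\otimes b'\otimes b'+b'\otimes b_1\otimes b'+b'\otimes b'\otimes b_1.$$
The structure is a manifold near $P$, and $R=\tau D+G$ is normal there. So $P$ is the unique nearest point to $P+\epsilon R$ for small $\epsilon$. Hence $R$ has a nearest point $Q\perp P$. Write $Q=\Pi R$, where $\Pi=\Pi_1\otimes\Pi_2\otimes\Pi_3$ is a product of rank-$k$ projectors.

Let $\mu$ be the maximum of $\langle G,\cdot\rangle$ over unit rank-one tensors. Testing the cube of $(b_1+\sqrt2\,b')/\sqrt3$ gives $\mu\ge2/\sqrt3$. Optimality of $Q$ gives $|Q|^2\ge\tau^2|D|^2+\mu^2$.

Let $\tau\to\infty$. Since $|R-Q|\le|G|$, we have $|b_j-\Pi_lb_j|=O(1/\tau)$ for $k+2\le j\le2k$. So $\langle\Pi D,G\rangle$ and $\langle\Pi D,P\rangle$ are $O(\tau^{-3})$. Along a subsequence, $\Pi G\to\langle G,Y\rangle Y$ for a unit rank-one tensor $Y$. The lower bound on $|Q|$ yields $|\langle G,Y\rangle|=\mu$, and then $Q\perp P$ yields $Y\perp P$.

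The factors of the maximizer $Y$ lie in $\operatorname{span}(b_1,b')$. Since $Y\perp P$, one of them is $\pm b'$. This gives $|\langle G,Y\rangle|\le1<\mu$, a contradiction. □

### A.8. Proof of Corollary 3.

Necessity is immediate. For sufficiency we first show that, in a spectral space,
$$\sum_i|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_*.\tag{A.10}$$
Let $\sigma$ be differentiable at $X=\sum_i\sigma_ia_i$, with the frame suitably ordered and signed. Moving along the directions $a_1+\dots+a_j$ gives $\langle\nabla\sigma_i,a_i\rangle=1$. By (2.1), $\nabla\sigma_i=a_i$. So every function $\sum_i\pm\sigma_i$ has gradient of dual norm one almost everywhere, which proves (A.10).

Now let $X\in\mathcal V$ and $0\ne H\in\ker\mathcal A$. Expand $H$ in a frame of $E$ with span $L$, and define $X'\in L$ as follows. In a spectral block with $H_j=\sum_i\sigma_i(H_j)a_i$, put $X'_j=-\sum_i\sigma_i(X_j)a_i$. In a free block, let $X_j'$ be a multiple of the frame vector with $f(X'_j)=f(X_j)$ and $\langle X_j',H_j\rangle\le0$.

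Then $X'\in\mathcal V\cap L$. By (A.10), the triangle inequality and the hypothesis,
$$f(X+H)\ge f(X'+H)>f(X')=f(X).\qquad\square$$

### A.9. Proof of Proposition 1.

Let $X=(u,v)\notin\mathcal V$. Put $\delta=(|v|-h(u))/2$ and $\hat v=v/|v|$, and choose $x\in S$ with $\langle x,u\rangle=h(u)$. Define $P=(u+\delta x,\ v-\delta\hat v)$.

Since $h(u+\delta x)=h(u)+\delta=|v|-\delta$, we have $P\in\mathcal V$. The function $|v|-h(u)$ is $\sqrt2$-Lipschitz and $|X-P|=\sqrt2\,\delta$, so $P$ is a nearest point.

The residual $R=\delta(-x,\hat v)$ is orthogonal to $P$, and $f(R)=\delta$. We have $f(P+tR)\ge f(P)+|t|\delta$, from the second component if $t\ge0$ and from the first if $t\le0$. The triangle inequality gives equality, so Definition 1 holds with $V_A=\mathbb RP$ and $V_B=\mathbb RR$. □
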